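# Computing the Radius of Pointedness of a Convex Cone Beyond Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of pointedness $\rho(K)$ of a closed convex cone $K$ is its gap distance to the set of nonpointed cones. In a Hilbert space it is known to equal a minmax coefficient $\xi(K)$. We prove that $\rho(K)=\xi(K)$ for every nonzero closed convex cone in any Banach space whose squared norm has strong convexity and smoothness constants within a factor 2 of each other. We also construct a nearest nonpointed cone whenever the infimum defining $\xi(K)$ is attained. In an arbitrary Banach space we show that $\xi\le\rho\le\xi/(1-\xi)$ when $\xi<1$. The upper bound is sharp to second order as $\xi\to0$, and the equality $\rho=\xi$ fails for some norms uniformly as close as desired to the Euclidean one. In Hilbert spaces we obtain two further formulas: the distance to the cones containing a $k$-dimensional subspace and, when $K$ attains a maximal angle in $]0,\pi[$, the distance to the cones with a prescribed larger maximal angle.

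## 1. Introduction

Let $X$ be a real Banach space of dimension at least two, possibly infinite, with closed unit ball $B_X$, unit sphere $S_X$ and dual $X^*$. Write $\Xi(X)$ for the set of nonzero closed convex cones in $X$. We compare two cones by means of their *gap*

$$\delta(K_1,K_2)=\max\{\operatorname{exc}(K_1,K_2),\operatorname{exc}(K_2,K_1)\},\qquad \operatorname{exc}(K_1,K_2)=\sup_{x\in K_1\cap B_X}\operatorname{dist}[x,K_2].$$

In a Hilbert space, $\delta$ is the bounded Pompeiu-Hausdorff metric. For other norms there are several distinct ways of comparing cones [8], and our results concern $\delta$ only.

A cone is *pointed* if it contains no line. The *radius of pointedness* of $K\in\Xi(X)$ is

$$\rho(K)=\inf\{\delta(K,Q):\ Q\in\Xi(X)\text{ is not pointed}\}.$$

The unknown in this problem is a cone. One would like to replace it by a single vector, as in the coefficient

$$\xi(K)=\inf_{z\in S_X}D(z),\qquad D(z)=\max\{\operatorname{dist}[z,K],\operatorname{dist}[-z,K]\}.\tag{1}$$

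In a Euclidean space, Iusem and Seeger [4] showed that $\xi(K)=\cos(\theta_{\max}(K)/2)$, where $\theta_{\max}(K)$ is the supremum of the angles between unit vectors of $K$. Their main theorem gives $\rho(K)=\xi(K)$, together with a nearest nonpointed cone, when $\theta_{\max}(K)\le2\pi/3$. They later removed the restriction on the angle [5]. Our first aim is to dispense with the inner product.

Suppose that the norm is Gâteaux differentiable away from the origin, and let $Jx\in X^*$ be the derivative of $\frac12\|\cdot\|^2$ at $x$. We call $X$ *pinched* if there is $\alpha>0$ such that

$$\alpha\|h\|^2\le\|x+h\|^2-\|x\|^2-2\langle Jx,h\rangle\le2\alpha\|h\|^2\qquad\forall x,h\in X.\tag{2}$$

**Theorem 1.** *Let $X$ be a pinched Banach space and let $K\in\Xi(X)$. Then:*

(a) $\rho(K)=\xi(K)$;

(b) *if $z\in S_X$ attains the infimum in (1), then $\mathbb Rz+(K\cap\ker Jz)$ is a nonpointed closed convex cone at minimal distance from $K$.*

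In finite dimension a vector $z$ as in (b) always exists. Hilbert spaces are pinched, with $\alpha=1$. Here are two further families.

- Take a norm on $\mathbb R^n$ such that $\frac12\|\cdot\|^2$ is $C^2$ away from the origin, with Hessian eigenvalues in a fixed interval $[m,\sqrt2\,m]$. Both $\|h\|^2$ and the middle term of (2) lie between $m\|h\|_2^2$ and $\sqrt2\,m\|h\|_2^2$, so (2) holds with $\alpha=1/\sqrt2$. Thus Theorem 1 covers a full $C^2$-neighborhood of the Euclidean norm, of a size independent of $n$.
- On $\ell_2$, let $\|x\|^2=\|x\|_2^2+\varepsilon\|x\|_p^2$, with $2<p<\infty$ and $0<\varepsilon\le1/(p-1)$. For $\|\cdot\|_p$, the middle term of (2) lies in $[0,(p-1)\|h\|_p^2]$, as one sees by differentiating twice and using Hölder's inequality (cf. [1]). Since $\|h\|_p\le\|h\|_2$, this non-Hilbert norm satisfies (2) with $\alpha=1/(1+\varepsilon)$.

The next result describes what remains true without (2), and shows that some hypothesis on the norm is needed.

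**Theorem 2.**

(a) *In any Banach space, every $K\in\Xi(X)$ with $\xi(K)<1$ satisfies*
$$\xi(K)\le\rho(K)\le\frac{\xi(K)}{1-\xi(K)}.$$

(b) *For a suitable norm on $\mathbb R^4$, there is a family of polyhedral cones along which $\xi\to0^+$ and $\rho=\xi+\xi^2+O(\xi^3)$.*

(c) *For each $\varepsilon>0$ there are a norm on $\mathbb R^4$ with $\|\cdot\|_2\le\|\cdot\|\le(1+\varepsilon)\|\cdot\|_2$ and a polyhedral cone $K$ with $\rho(K)>\xi(K)$.*

Our second aim is to get more out of the inner product when there is one. Instead of asking that $Q$ contain a line, we may ask that it contain a subspace of a given dimension, or that it open up to a given angle. For an integer $1\le k\le\dim X$, put

$$\rho_k(K)=\inf\{\delta(K,Q):\ Q\in\Xi(X),\ \dim(Q\cap-Q)\ge k\}.$$

**Theorem 3.** *Let $X$ be a Hilbert space and let $K\in\Xi(X)$.*

(a) *Among the closed convex cones containing a given closed subspace $L\ne\{0\}$, the cone $L+(K\cap L^\perp)$ is nearest to $K$, at distance $\operatorname{exc}(L,K)$. Consequently,*
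$$\rho_k(K)=\inf_{\dim L=k}\ \max_{z\in L\cap S_X}\operatorname{dist}[z,K].$$

(b) *Suppose that $u,v\in K\cap S_X$ form the angle $\theta_0=\theta_{\max}(K)\in\,]0,\pi[$, and let $\theta\in[\theta_0,\pi[$. Then*
$$\min\{\delta(K,Q):\ Q\in\Xi(X),\ \theta_{\max}(Q)\ge\theta\}=\sin\frac{\theta-\theta_0}{2}.$$
*The minimum is attained at $T(K)$, where*
$$Tx=x+(\lambda-1)\langle z,x\rangle z,\qquad z=\frac{u-v}{\|u-v\|},\qquad\lambda=\frac{\tan(\theta/2)}{\tan(\theta_0/2)}.$$

The known formula for $\rho$ is the case $k=1$ of (a), and the limit $\theta\to\pi$ of (b).

## 2. Link to earlier work

The radius of pointedness was introduced in [3]. The closest predecessor of Theorem 1 is the complete Euclidean solution in [5]. The idea of cutting $K$ by a hyperplane before adding a line is modeled on that work. Neither the Hilbert case of Theorem 1 nor the case $k=1$ of Theorem 3(a) is claimed as new.

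In infinite dimension the stable substitute for pointedness is *normality*, that is, boundedness of $(B_X+K)\cap(B_X-K)$. This set lies between $\{D<1\}$ and $\{D\le1\}$, so $K$ is normal exactly when $\xi(K)>0$. Indices of normality, including this coefficient, are studied in [6] for normed spaces and in [7] for Hilbert spaces. The inequality $\xi\le\rho$ comes from [4, Proposition 4], whose argument works for any norm. The quotient $\xi/(1-\xi)$ in Theorem 2 is of a type familiar from the gap between subspaces [9].

Exact distance formulas in non-Euclidean norms are also available for conic feasibility problems [10]. There the cone is fixed and a subspace is perturbed. We know of no earlier counterpart of Theorem 1 outside Hilbert spaces.

## 3. Two bounds for $\rho(K)$

Let $K^-=\{p\in X^*:\langle p,x\rangle\le0\ \ \forall x\in K\}$. The Hahn-Banach theorem gives

$$\operatorname{dist}[x,K]=\max\{\langle p,x\rangle:\ p\in K^-\cap B_{X^*}\},\tag{3}$$

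and the maximizers form the subdifferential of $\operatorname{dist}[\cdot,K]$ at $x$. Hence

$$\operatorname{exc}(K_1,K_2)=\sup\{\langle p,x\rangle:\ x\in K_1\cap B_X,\ p\in K_2^-\cap B_{X^*}\}.\tag{4}$$

When $X$ is reflexive, the symmetry of (4) yields the Walkup-Wets relations [11]

$$\operatorname{exc}(K_1,K_2)=\operatorname{exc}(K_2^-,K_1^-),\qquad\delta(K_1,K_2)=\delta(K_1^-,K_2^-).\tag{5}$$

Given $z\in S_X$, choose a unit functional $f$ with $\langle f,z\rangle=1$ and set

$$Q_z=\mathbb Rz+(K\cap\ker f)=\{x\in X:\ x-\langle f,x\rangle z\in K\}.$$

This is a nonpointed member of $\Xi(X)$. In a pinched space, necessarily $f=Jz$.

**Proposition 1.** *For every $K\in\Xi(X)$ one has $\xi(K)\le\rho(K)$. If $z\in S_X$ and $D(z)<1$, then*
$$\operatorname{exc}(Q_z,K)\le D(z),\qquad\operatorname{exc}(K,Q_z)\le\frac{D(z)}{1-D(z)}.$$

*Proof.* A nonpointed cone $Q$ contains two opposite unit vectors $\pm z'$, so $\delta(K,Q)\ge D(z')\ge\xi(K)$.

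If $x\in Q_z$, then $x-\langle f,x\rangle z\in K$, and therefore
$$\operatorname{dist}[x,K]\le\operatorname{dist}[\langle f,x\rangle z,K]\le D(z)\|x\|.$$

Now let $x\in K$. Replacing $(z,f)$ by $(-z,-f)$ if needed, assume $\langle f,x\rangle\ge0$. For $c\in\,]D(z),1[$, pick $v\in K$ with $\|v+z\|\le c$. Then $\langle f,v\rangle\le-(1-c)$, so $x+tv\in K\cap\ker f$ for some $t\in[0,\|x\|/(1-c)]$. The point $x+t(v+z)$ belongs to $Q_z$ and lies within $c\|x\|/(1-c)$ of $x$. Let $c$ decrease to $D(z)$. □

Taking the infimum over $z$ proves Theorem 2(a). To reach Theorem 1 we must remove the denominator $1-D(z)$, using both the optimality of $z$ and the curvature of the norm.

## 4. Two lemmas on pinched norms

In this section and the next, $X$ is pinched and $\kappa=1/\sqrt2$. Adding the lower bounds in (2) for $h$ and $-h$ shows that $X$ is uniformly convex, hence reflexive. Recall that $\|Jx\|=\|x\|$, $\langle Jx,x\rangle=\|x\|^2$, and $J(tx)=tJx$ for all real $t$.

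Denote the middle term of (2) by $\Delta(x,h)$. For $q\in X^*$,
$$\|Jx+q\|^2=\sup_h\{2\langle Jx+q,x+h\rangle-\|x+h\|^2\}=\|x\|^2+2\langle q,x\rangle+\sup_h\{2\langle q,h\rangle-\Delta(x,h)\}.$$
We thus obtain the usual dual form of (2):

$$\frac{\|q\|^2}{2\alpha}\le\|Jx+q\|^2-\|x\|^2-2\langle q,x\rangle\le\frac{\|q\|^2}{\alpha}.\tag{6}$$

Both lemmas concern two unit vectors $z,w$ such that $\sigma=\langle Jw,z\rangle\in\,]0,1[$. We write

$$f=Jz,\qquad y=Jw,\qquad g=y-\sigma f,\qquad\gamma=\langle g,w\rangle=1-\sigma\langle f,w\rangle.$$

Note that $\langle g,z\rangle=0$.

**Lemma 1.** *One has*
$$\gamma\ge\max\left\{1-\sigma,\ \tfrac34(1-\sigma^2)\right\}.\tag{7}$$
*Moreover, if $t\in\mathbb R$ and $s\in X^*$ vanishes at $z$ and $w$, then*
$$\alpha(1-\sigma^2)t^2+\tfrac12\|s\|^2\ \le\ \|tg+s\|^2\ \le\ 2\alpha(1-\sigma^2)t^2+2\|s\|^2.\tag{8}$$

*Proof.* Clearly $\gamma\ge1-\sigma$. The vector $u=z-\sigma w$ satisfies $\langle y,u\rangle=0$ and $\langle f,u\rangle=\gamma$. Applying (2) at $z$ and at $\sigma w$, we get
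$$\sigma^2=\|z-u\|^2\ge1-2\gamma+\alpha\|u\|^2,\qquad1=\|\sigma w+u\|^2\le\sigma^2+2\alpha\|u\|^2.$$
Hence $2\gamma\ge\frac32(1-\sigma^2)$, which completes (7).

Next, put $q=tg+s$ and $A=\|ty+s\|^2=\|t\sigma f+q\|^2$. Since $\langle s,w\rangle=\langle q,z\rangle=0$, inequality (6) at $tw$ and at $t\sigma z$ gives
$$\frac{\|s\|^2}{2\alpha}\le A-t^2\le\frac{\|s\|^2}{\alpha},\qquad\frac{\|q\|^2}{2\alpha}\le A-t^2\sigma^2\le\frac{\|q\|^2}{\alpha}.$$
Eliminating $A$ yields (8). □

The following inequality is the heart of the proof.

**Lemma 2.** *Let $r\in X^*$ and $x\in X$. Put $\omega=\langle r,w\rangle$ and $b=-\langle f,x\rangle$, and suppose that*
$$\langle r,z\rangle=0,\qquad\omega>0,\qquad b>0,\qquad\langle g,x\rangle\le-\kappa\sigma b.$$
*Then*
$$m:=\min\left\{\langle r,x\rangle,\ \frac{\sigma\omega b}{\gamma}\right\}\le\sigma\|r\|\,\|x\|.$$

*Proof.* We may assume $m>0$. There are two cases.

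*Case $\sigma\ge3/4$.* Write $r=tg+s$ with $t=\omega/\gamma$, so that $s$ vanishes at $z$ and $w$. Let $r'=s-\sqrt2\,tg$. Using both sides of (8),
$$\|r'\|^2\le4\alpha(1-\sigma^2)t^2+2\|s\|^2\le4\|r\|^2.$$
On the other hand,
$$\langle r',x\rangle=\langle r,x\rangle-(1+\sqrt2)\,t\langle g,x\rangle\ge m+(1+\kappa)\sigma tb\ge(2+\kappa)m.$$
Thus $m\le2\|r\|\|x\|/(2+\kappa)$. This suffices, because $2/(2+\kappa)<3/4$.

*Case $\sigma<3/4$.* By positive homogeneity in $r$, assume $\|r\|=\|x\|$. Let $T>0$ and $B\in\mathbb R$. Inequality (6) at $Tw$ and inequality (2) at $-Bz$ read
$$\|r\|^2\ge2T\omega-T^2+\frac{\|r-Ty\|^2}{2\alpha},\qquad\|x\|^2\ge2Bb-B^2+\alpha\|x+Bz\|^2.\tag{9}$$
Since $\langle y,x\rangle=\langle g,x\rangle-\sigma b\le-(1+\kappa)\sigma b$, we have
$$\frac{\|r-Ty\|^2}{2\alpha}+\alpha\|x+Bz\|^2\ \ge\ 2\kappa\langle r-Ty,x+Bz\rangle\ \ge\ 2\kappa\big[m+(1+\kappa)\sigma Tb-\sigma TB\big].$$
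Add the two inequalities in (9), choose $B=b-\kappa\sigma T$, and write $j=\sigma/2$. The outcome is
$$2\|r\|\|x\|\ge2\kappa m+b^2+2T(\omega+jb)-(1-2j^2)T^2.$$
Replacing $1-2j^2$ by the larger number $1-j^2$, and taking $T=(\omega+jb)/(1-j^2)$, we find
$$2\|r\|\|x\|\ge2\kappa m+\frac{\omega^2+b^2+2j\omega b}{1-j^2}\ge2\kappa m+\frac{2\omega b}{1-j}.$$
As $\sigma\omega b\ge\gamma m$, it follows that
$$\sigma\|r\|\|x\|\ge m\left(\kappa\sigma+\frac{\gamma}{1-\sigma/2}\right).$$

It remains to check that $\gamma\ge(1-\kappa\sigma)(1-\sigma/2)$. Since $\kappa>0.7$, the right-hand side is at most $P(\sigma)=1-1.2\sigma+0.35\sigma^2$. For $\sigma\le1/2$ one has $P(\sigma)\le1-\sigma$. On $[1/2,3/4]$, the convex function
$$P(\sigma)-\tfrac34(1-\sigma^2)=1.1\sigma^2-1.2\sigma+0.25$$
is negative, because it is negative at both endpoints. In either range, (7) gives $\gamma\ge P(\sigma)$. □

## 5. Proof of the main result and a consequence

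Let $\pi_K$ be the metric projection onto $K$. For $x\notin K$, the maximizer in (3) is unique and equals the unit functional $Jw$, where $w=(x-\pi_K(x))/\operatorname{dist}[x,K]$. Indeed, any maximizer $p$ satisfies $\|p\|\le1$ and $\langle p,w\rangle\ge1$.

Call $z\in S_X$ *balanced* if $\operatorname{dist}[z,K]$ and $\operatorname{dist}[-z,K]$ have a common value $\sigma\in\,]0,1[$. For such a vector, let $f=Jz$ and
$$w_\pm=\frac{\pm z-\pi_K(\pm z)}{\sigma},\qquad y_\pm=Jw_\pm\in K^-,\qquad g_\pm=y_\pm\mp\sigma f.$$
Since $\langle y_\pm,\pm z\rangle=\sigma$, Section 4 applies to both pairs $(z,w_+)$ and $(-z,w_-)$. In particular, (8) with $s=0$ shows that $g_\pm\ne0$ and
$$\kappa\le\|g_+\|/\|g_-\|\le1/\kappa.\tag{10}$$
Define the *defect* of $z$ by
$$\eta(z)=\left\|\frac{g_+}{\|g_+\|}-\frac{g_-}{\|g_-\|}\right\|.$$

**Proposition 2.** *If $z$ is balanced, then $\delta(K,Q_z)\le D(z)+4\eta(z)$.*

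*Proof.* Write $\sigma=D(z)$ and $\eta=\eta(z)$. By Proposition 1, only $\operatorname{exc}(K,Q_z)$ needs to be estimated. The identity
$$\langle p-\langle p,z\rangle f,\ x\rangle=\langle p,\ x-\langle f,x\rangle z\rangle,$$
together with reflexivity and the bipolar theorem, shows that $Q_z^-$ is the norm closure of $\{p-\langle p,z\rangle f:\ p\in K^-\}$. By (4), it is enough to prove
$$\langle r,x\rangle\le(\sigma+4\eta)\|r\|\|x\|\tag{11}$$
for $x\in K$ and $r=p-af$, where $p\in K^-$ and $a=\langle p,z\rangle$.

Put $b=-\langle f,x\rangle$. Then $\langle r,x\rangle=\langle p,x\rangle+ab\le ab$, so (11) is trivial unless $ab>0$. Changing $z$ into $-z$ reverses the signs of $a$ and $b$, and leaves $r$ and $\eta$ unchanged. We may therefore assume $a,b>0$.

Let $\omega=\langle r,w_+\rangle$ and $\gamma=\langle g_+,w_+\rangle$. Because $z-\sigma w_+\in K$, we have
$$0\ge\langle p,z-\sigma w_+\rangle=a\gamma-\sigma\omega.$$
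Hence
$$\omega>0,\qquad\langle r,x\rangle\le\sigma\omega b/\gamma.\tag{12}$$
Because $y_-\in K^-$, we also have $\langle g_-,x\rangle\le-\sigma b$. By (10) and the definition of $\eta$,
$$\langle g_+,x\rangle\le-\kappa\sigma b+\eta\|g_+\|\|x\|.$$

We remove the last term by moving $x$ slightly. Choose $n_0\in S_X$ with $\langle g_+,n_0\rangle=\|g_+\|$, and let
$$\tilde x=x-\eta\|x\|\,(n_0-\langle f,n_0\rangle z).$$
Then $\|\tilde x-x\|\le2\eta\|x\|$, $\langle f,\tilde x\rangle=-b$ and $\langle g_+,\tilde x\rangle\le-\kappa\sigma b$. Using (12), and then Lemma 2 for $r$ and $\tilde x$, we get
$$\langle r,x\rangle\le\min\left\{\langle r,\tilde x\rangle,\frac{\sigma\omega b}{\gamma}\right\}+2\eta\|r\|\|x\|\le\big[\sigma(1+2\eta)+2\eta\big]\|r\|\|x\|.$$
This proves (11). □

**Proposition 3.** *Suppose that $0<\xi(K)<1$. There are balanced vectors $z_n$ with $D(z_n)\to\xi(K)$ and $\eta(z_n)\to0$. Any $z$ attaining the infimum in (1) is balanced and has zero defect.*

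*Proof.* Write $\xi=\xi(K)$. The function $\psi=D-\xi\|\cdot\|$ is continuous and nonnegative on $X$. Given $0<\varepsilon<(1-\xi)/2$, choose $x_0\in S_X$ with $\psi(x_0)\le\varepsilon^2$. Ekeland's principle [2] provides a point $\bar x$ which minimizes $\psi+\varepsilon\|\cdot-\bar x\|$ and satisfies $\|\bar x-x_0\|\le\varepsilon$ and $\psi(\bar x)\le\varepsilon^2$.

Put $z=\bar x/\|\bar x\|$, $f=Jz$ and $\sigma=D(z)$. Then
$$\xi\le\sigma\le\xi+\frac{\varepsilon^2}{1-\varepsilon}\le\xi+\varepsilon<1.$$
The function $D$ is sublinear, so its directional derivatives at $z$ and $\bar x$ agree. The minimality of $\bar x$ gives $D'(z;h)\ge\xi\langle f,h\rangle-\varepsilon\|h\|$ for all $h$. Consequently $\xi f\in\partial D(z)+\varepsilon B_{X^*}$.

By the rule for the subdifferential of a maximum, there is $\lambda\in[0,1]$ such that
$$\|\lambda y_+-(1-\lambda)y_--\xi f\|\le\varepsilon.\tag{13}$$
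Here $y_\pm$ is a subgradient of $\operatorname{dist}[\cdot,K]$ at $\pm z$. It carries a positive weight only if $\operatorname{dist}[\pm z,K]=\sigma$, in which case it is the unit functional described at the start of this section.

If $\lambda\in\{0,1\}$, then (13) gives $1\le\xi+\varepsilon$, a contradiction. Hence $z$ is balanced. Moreover,
$$\|\lambda g_+-(1-\lambda)g_-\|=\|\lambda y_+-(1-\lambda)y_--\sigma f\|\le2\varepsilon.$$
Since $\|g_\pm\|\ge1-\sigma\ge(1-\xi)/2$, one of the functionals $q=\lambda g_+$ and $q'=(1-\lambda)g_-$ has norm at least $(1-\xi)/4$. The triangle inequality now gives
$$\eta(z)=\left\|\frac q{\|q\|}-\frac{q'}{\|q'\|}\right\|\le\frac{2\|q-q'\|}{\max\{\|q\|,\|q'\|\}}\le\frac{16\varepsilon}{1-\xi}.$$
Letting $\varepsilon\to0$ proves the first assertion. For the second, repeat the argument with $\bar x=z$ and $\varepsilon=0$. □

*Proof of Theorem 1.* We know that $\xi(K)\le\rho(K)$. If $\xi(K)=1$, both conclusions follow from $\delta\le1$. If $\xi(K)=0$, they follow from Proposition 1. Otherwise, Propositions 2 and 3 give
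$$\rho(K)\le\delta(K,Q_{z_n})\le D(z_n)+4\eta(z_n)\longrightarrow\xi(K).$$
They also give $\delta(K,Q_z)\le\xi(K)$ whenever $z$ attains the infimum in (1). □

**Corollary 1.** *In a pinched space, $K\subset K'$ implies $\rho(K)\ge\rho(K')$. Furthermore, $\rho(K)$ is also the gap distance from $K$ to the set of non-normal cones.*

*Proof.* The first claim is evident for $\xi$. For the second, recall that nonpointed cones are not normal. Conversely, if $Q$ is not normal, then for each $\varepsilon>0$ there is $z\in S_X$ with $\operatorname{dist}[\pm z,Q]<\varepsilon$. Hence $\xi(K)\le\varepsilon+(1+\varepsilon)\delta(K,Q)$, and so $\delta(K,Q)\ge\xi(K)=\rho(K)$. □

## 6. Two further radii in Hilbert spaces

*Proof of Theorem 3.* (a) Let $c=\operatorname{exc}(L,K)$. Every cone containing $L$ is at distance at least $c$ from $K$. Let $\Pi$ be the orthogonal projector onto $L^\perp$, and put
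$$Q=L+(K\cap L^\perp)=\Pi^{-1}(K).$$
For $x\in Q$ we have $\operatorname{dist}[x,K]\le\operatorname{dist}[x-\Pi x,K]\le c\|x\|$. Thus $\operatorname{exc}(Q,K)\le c$.

The polar $Q^-$ is the closure of $\Pi(K^-)$. For $p\in K^-$, formula (4) gives $\|p-\Pi p\|\le c\|p\|$. If $\Pi p\ne0$, the angle between $p$ and $\Pi p$ is therefore less than $\pi/2$ and has sine at most $c$. Hence $\operatorname{dist}[\Pi p,\mathbb R_+p]\le c\|\Pi p\|$. By (5), $\operatorname{exc}(K,Q)=\operatorname{exc}(Q^-,K^-)\le c$. The formula for $\rho_k$ follows by varying $L$.

(b) Suppose that $\delta(K,Q)=\sin\beta$ with $0\le\beta<\pi/2$. Each unit vector of $Q$ then makes an angle at most $\beta$ with its projection onto $K$, so $\theta_{\max}(Q)\le\theta_0+2\beta$. This gives the lower bound, which is trivial if $\delta(K,Q)=1$.

Write $\varphi=\theta_0/2$ and $\varphi'=\theta/2$. The vectors $Tu$ and $Tv$ form the angle $\theta$, so it remains to prove that $\delta(K,T(K))\le\sin(\varphi'-\varphi)$.

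Define the latitude of $x\ne0$ by $\chi(x)=\arcsin(|\langle z,x\rangle|/\|x\|)$. For a unit vector $x\in K$, both $\langle x,u\rangle$ and $\langle x,v\rangle$ lie in $[\cos\theta_0,1]$. Hence
$$|\langle z,x\rangle|\le\frac{1-\cos\theta_0}{2\sin\varphi}=\sin\varphi.$$
Projecting $z$ onto $\mathbb R_+u$ and $-z$ onto $\mathbb R_+v$ shows that $D(z)\le\cos\varphi$. By (3), $|\langle p,z\rangle|\le\|p\|\cos\varphi$ for $p\in K^-$. In summary,
$$\tan\chi(x)\le\tan\varphi\le\cot\chi(p)\qquad\text{for all nonzero }x\in K,\ p\in K^-.\tag{14}$$

Let $F(t)=(\lambda-1)t/(1+\lambda t^2)$, with $F(\infty)=0$. The angle between $x$ and $Tx$ has tangent $F(\tan\chi(x))$. The angle between $p$ and $T^{-1}p$ has tangent $F(\cot\chi(p))$. The function $F$ is nondecreasing up to $\lambda^{-1/2}$ and nonincreasing afterwards, and $F(\tan\varphi)=\tan(\varphi'-\varphi)$.

If $\tan\varphi\le\lambda^{-1/2}$, then (14) shows that $T$ turns each vector of $K$ by at most $\varphi'-\varphi$, which gives the required bound. Otherwise, (14) shows that $T^{-1}$ turns each vector of $K^-$ by at most $\varphi'-\varphi$. Since $T^{-1}(K^-)=(T(K))^-$, the bound then follows from (5). □

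For elliptic cones, the radii $\rho_k$ recover the whole spectrum of the defining matrix, in the manner of the Eckart-Young theorem. The case $k=1$ goes back to [3].

**Corollary 2.** *Let $A$ be a positive definite symmetric matrix with eigenvalues $a_1\le\dots\le a_d$, and let $K=\{(x,t)\in\mathbb R^d\times\mathbb R:\sqrt{\langle x,Ax\rangle}\le t\}$. For the Euclidean norm,*
$$\rho_k(K)=\sqrt{\frac{a_k}{1+a_k}}\qquad(1\le k\le d).$$

*Proof.* If $x$ is a unit vector in the span of the first $k$ eigenvectors, then $(x,\sqrt{a_k})\in K$. Projecting $(x,0)$ onto the corresponding ray gives the upper bound, by Theorem 3(a).

Let $V$ be the span of the last $d-k+1$ eigenvectors. By a dimension count, every $k$-dimensional subspace contains a unit vector $z=(x,t)$ with $x\in V$ and $t\le0$. If $(x',t')\in K$ is a unit vector, then $a_k\|\pi_Vx'\|^2\le t'^2\le1-\|\pi_Vx'\|^2$. Therefore
$$\langle z,(x',t')\rangle\le\|\pi_Vx'\|\le(1+a_k)^{-1/2},$$
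and so $\operatorname{dist}[z,K]^2\ge a_k/(1+a_k)$. □

## 7. By way of conclusion: where the formula fails

We finish with the examples announced in Theorem 2. They use a unit ball with a flat piece, whose dual ball has a ridge. Let $e_1,\dots,e_4$ be the canonical basis of $\mathbb R^4$.

**Proposition 4.** *Let $\mu\in\,]0,1]$, and equip $\mathbb R^4$ with a norm such that*

(i) *$\|x\|=x_4$ for all $x$ near $e_4$;*

(ii) *the dual norm is given by $\|y\|=y_1+\mu|y_4|$ for all $y$ near $e_1$.*

*Then there is a family of polyhedral cones along which $\xi\to0^+$ and $\rho\ge\xi+\mu\xi^2-O(\xi^3)$.*

*Proof.* Fix $\ell>0$ such that (i) holds for $\|x-e_4\|_\infty\le\ell$ and (ii) holds for $\|y-e_1\|_\infty\le2\ell$. Below, $\tau>0$ is small, and the implied constants depend only on the norm and on $\ell$. Testing a functional $h$ on the unit vectors $(\pm\ell,\pm\ell,\pm\ell,\pm1)$ gives
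$$\|h\|\ge|h_4|+\ell N(h),\qquad N(h)=|h_1|+|h_2|+|h_3|.\tag{15}$$

Let $K$ be the cone whose polar is generated by
$$p^1=(1,\ell,0,\tau),\quad p^2=(1,-\ell,0,\tau),\quad p^3=(1,0,\ell,-\tau),\quad p^4=(1,0,-\ell,-\tau).$$
By (3) and (ii),
$$\xi(K)\le D(e_4)=\frac{\tau}{1+\mu\tau}.\tag{16}$$

We claim that $\rho(K)\ge\tau-O(\tau^3)$. It suffices to consider a nonpointed cone $Q$ with $\delta(K,Q)\le\tau$. Take a unit vector $z$ with $\pm z\in Q$. By (3), $|\langle p^i,z\rangle|\le\tau\|p^i\|$ for each $i$, so $z_1,z_2,z_3$ are $O(\tau)$. Condition (i) then forces $|z_4|=1$, and we may assume $z_4=1$.

Since $\langle p^1+p^2-p^3-p^4,z\rangle=4\tau$, some generator $p=(1,p_2,p_3,s\tau)$, with $s=\pm1$, satisfies $s\langle p,z\rangle\ge\tau$. By (5), there is $r\in Q^-$ such that $h=p-r$ has norm at most $\tau\|p\|\le\tau+\tau^2$. Using $\langle r,z\rangle=0$ and (15), we obtain
$$\tau\le s\langle h,z\rangle\le sh_4+O(\tau)N(h)\le\tau+\tau^2-(\ell-O(\tau))N(h).$$
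It follows that
$$N(h)=O(\tau^2),\qquad\tau-O(\tau^3)\le sh_4\le\tau+\tau^2.$$
Thus $r=(1,p_2,p_3,0)+O(\tau^2)$, and (ii) gives $\|r\|=1+O(\tau^2)$.

Consider now
$$x=\left(-\tau,\ \frac{2\tau p_2}{\ell^2},\ \frac{2\tau p_3}{\ell^2},\ -s\right).$$
Three of the generators, including $p$, vanish at $x$, and the fourth takes the value $-4\tau$. So $x\in K$, and $\|x\|=1$ by (i). Formula (4) yields
$$\delta(K,Q)\ge\frac{\langle r,x\rangle}{\|r\|}=\frac{-\langle h,x\rangle}{\|r\|}\ge\frac{sh_4-O(\tau)N(h)}{1+O(\tau^2)}\ge\tau-O(\tau^3),$$
which proves the claim.

By Theorem 2(a), $\xi\ge\rho/(1+\rho)$, so $\xi>0$ and $\tau=O(\xi)$. Finally, (16) gives $\tau\ge\xi/(1-\mu\xi)\ge\xi+\mu\xi^2$. □

*Proof of Theorem 2(b) and (c).* The norm $\max\{|x_1|+|x_2|+|x_3|,\,|x_4|\}$ has the dual norm $\max\{|y_1|,|y_2|,|y_3|\}+|y_4|$. It satisfies (i) and (ii) with $\mu=1$. Proposition 4 and part (a) therefore prove (b).

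For (c), take a small $\mu>0$ and let $E$ be the ellipsoid
$$(1-\mu)^2y_1^2+y_2^2+y_3^2+(1+\mu)^2y_4^2\le1.$$
Choose the norm whose dual unit ball is
$$C=\operatorname{conv}(E\cup\{\pm e_4\})\cap\{y:\ |y_1|+\mu|y_4|\le1\}.$$
Since $e_1$ is interior to $E$, condition (ii) holds. Since $e_4\in C$ and $\max_{y\in E}y_4<1$, the support function of $C$ equals $x_4$ near $e_4$, which is (i). Proposition 4 provides a polyhedral cone with $\rho>\xi$. As $\mu\to0$, the set $C$ tends to the Euclidean ball. Rescaling the norm changes neither $\rho$ nor $\xi$, so (c) follows. □

*Remark:* If two norms satisfy $\|\cdot\|\le\|\cdot\|'\le c\|\cdot\|$, the corresponding values of $\rho(K)$, and those of $\xi(K)$, differ by a factor at most $c$. A strict inequality $\rho(K)>\xi(K)$ therefore survives when the norms above are approximated by norms with smooth, positively curved unit spheres. Each such norm satisfies (2) with $2\alpha$ replaced by some finite multiple of $\alpha$. Hence the factor 2 in Theorem 1 cannot be replaced by an arbitrarily large constant. We do not claim that 2 is optimal, and the best factor remains to be determined.
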